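# Sequential Chance-Constraint Guarantees by a Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the feasibility theorem of Meisami, Lam, Dong and Pani (2018) for online learning with constraints sampled from a posterior. As in their work, the safety conditions are convex, the objectives are concave, and the sampled programs are feasible and have unique solutions. The sample sizes and confidence levels are unchanged, and degenerate programs are allowed. The existing proof depends on the tail bound of Campi and Garatti (2008). We observe that only an integral of this bound is needed, and obtain it by comparing the dimensions of two spaces of polynomials. Beyond elementary linear algebra and probability, we use only Helly's theorem.

## 1 INTRODUCTION

A learner who spends from a budget often has to keep the risk of overspending small while the cost distribution is still unknown. Meisami et al. (2018) handle such requirements by simulation. At each stage, their policy draws parameters from the current posterior, draws one scenario for each parameter, and optimizes subject to safety in all these scenarios. For convex programs that are feasible and uniquely solvable, their main result (their Theorem 3) specifies sample sizes for which

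$$P_{MC}\Big(P_{\mu}\big(\text{each constrained stage is safe with probability}\ge 1-\alpha\big)\ge 1-\beta\Big)\ge 1-\lambda. \tag{1}$$

Here $P_\mu$ refers to the posteriors and $P_{MC}$ to the simulation.

The difficulty in (1) lies in a result that they import. Campi and Garatti (2008) bound the tail of the probability $V$ that the solution of a sampled convex program violates a fresh constraint. Their argument starts from the fact that, in dimension $d$, at most $d$ constraints are *support constraints*, meaning that their removal changes the solution. It then takes three steps:

1. A moment problem identifies the law of $V$ when there are always exactly $d$ support constraints.
2. An auxiliary construction extends the bound to nondegenerate programs, those whose support constraints alone determine the solution.
3. A perturbation of the constraints, followed by a limit, covers degenerate programs.

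We keep the starting fact and replace all three steps by one dimension count. The guarantee (1) requires only a bound on the truncated mean $E\min(\alpha,V)$. When independent samples are arranged on a grid, the empirical version of this mean is, up to normalization, the dimension of a vector space. An injective linear map bounds that dimension. The program is never modified, and degeneracy needs no separate treatment.

Section 3 states the static, Bayesian and sequential results in turn. The Appendix contains their complete proofs.

## 2 RELATED WORK

Calafiore and Campi (2005) bound the number of support constraints and deduce $EV\le d/(N+1)$ for $N$ samples by leaving one sample out; see also the sampling lemma of Gärtner and Welzl (2001). Our Lemma 1 is their bound on support constraints, and our grid refines the leave-one-out argument. The sharp tail bound is due to Campi and Garatti (2008) and is developed further in Calafiore (2010). Calafiore (2026a) gives a short derivation by moments and random padding, which for scenario programs assumes nondegeneracy. The theorem of Meisami et al. (2018) makes no such assumption. Indeed, their advertising example has Poisson costs, so a binding constraint can be sampled twice.

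The work closest in spirit is Calafiore (2026b). It treats degenerate problems by ranking their solutions and passing to the limit from a finite population, as we do. It proves a tail bound with one additional binomial term, and shows that the classical bound can fail when only the ranking and a bound on the number of support constraints are available. Our proof shows that these two properties do suffice for the integral of the classical bound. That paper also credits Zhang and Yang with removing the nonempty-interior hypothesis from the classical bound, so the absence of this hypothesis below is not new.

Our counting technique is borrowed from extremal combinatorics. Attaching polynomials to the lines of a grid, or to the vertices of a graph, and counting their roots follows Balister et al. (2018) and Hambardzumyan et al. (2017). The use of vectors in general position follows Balogh et al. (2012) and Morrison and Noel (2018). Alon and Kalai (1985) is an earlier use of linear algebra for sharp counts of intersections of convex sets. The passage from a static guarantee to a sequential one follows the outline of Meisami et al. (2018). Our contribution is the reduction to the truncated mean and its direct estimate through Lemma 2.

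## 3 FEASIBILITY UNDER SAMPLED CONSTRAINTS

Fix $d\ge1$. For $N\ge 1$ and $u\in[0,1]$, write

$$B_N(u)=P\big(\mathrm{Bin}(N,u)\le d-1\big)=\sum_{i=0}^{d-1}\binom Ni u^i(1-u)^{N-i}.$$

This function is nonincreasing in $u$. As is customary in scenario optimization, all events and solution maps are taken to be measurable.

### 3.1 STATIC PROBLEMS

Let $X\subset\mathbb R^d$ describe any deterministic constraints, and let $C(\xi)\subset X$ be the set of decisions that are safe in scenario $\xi$. The sampled program is

$$\max_{x\in X}\ h(x)\quad\text{subject to}\quad x\in C(\xi^j),\quad j=1,\dots,N. \tag{2}$$

**Condition 1.** *The sets $X$ and $C(\xi)$ are convex and $h$ is concave. The sampled program has a unique optimal solution for every list of $N$ scenarios, and is feasible for every list of $N+1$ scenarios.*

Besides convexity, Meisami et al. (2018) assume that any instance of the sampled program has a unique solution and a feasible region with nonempty interior. This implies Condition 1; see Section 3.4 for the meaning of "any instance".

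**Theorem 1.** *Assume Condition 1. Let $x^*$ solve (2) for independent $\xi^1,\dots,\xi^N$ with law $Q$, and put $V(x)=Q\{\xi:x\notin C(\xi)\}$. Then, for every $\alpha\in[0,1]$,*

$$E\min\big(\alpha,V(x^*)\big)\le\int_0^\alpha B_N(u)\,du. \tag{3}$$

Inequality (3) is the integrated form of the Campi–Garatti bound $P(V(x^*)>u)\le B_N(u)$. We neither use nor reprove that pointwise bound.

### 3.2 POSTERIOR SAMPLING

Now let $\xi$ have law $G|\mu$, where the parameter $\mu$ has posterior $F$. Generate the scenarios in (2) independently, each by drawing $\mu^j\sim F$ and then $\xi^j\sim G|\mu^j$. The posterior probability that a decision $x$ fails the chance constraint is

$$b(x)=F\big\{\mu:\ P_{\xi|\mu}(x\notin C(\xi))>\alpha\big\}.$$

**Theorem 2.** *Assume Condition 1, and let $\alpha,\beta,\delta\in[0,1]$ satisfy $B_N(\alpha\beta)\le\delta$. Then*

$$E\,b(x^*)\le\beta+\delta-\beta\delta.$$

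This is Part 2 of Theorem 2 in Meisami et al. (2018). Their Part 1, a tail bound for $b(x^*)$, is bypassed.

### 3.3 THE SEQUENTIAL GUARANTEE

Let $\mathcal S\subset\{1,\dots,T\}$ be the given set of constrained stages. At stage $t$, the earlier decisions $x_{1:(t-1)}$ and observations $\tilde\xi_{1:(t-1)}$ determine a posterior $F_t$ and the safe sets

$$C_t(\xi)=\big\{x\in X_t:\ f_t(x_{1:(t-1)},x,\tilde\xi_{1:(t-1)},\xi)\in\mathcal A_t\big\}.$$

Here $f_t\in\mathcal A_t$ is the safety condition and $X_t\subset\mathbb R^d$ is the decision domain. Given $\mu$, the stage variable $\xi_t$ has law $G_t|\mu$.

The policy of Meisami et al. (2018), called Dynamic PCSG, does the following at each $t\in\mathcal S$.

1. Draw $N_t$ fresh independent pairs $(\mu^j,\xi^j)$, with $\mu^j\sim F_t$ and $\xi^j\sim G_t|\mu^j$.
2. Choose $x_t$ to maximize the stage objective $h_t$ over $\bigcap_j C_t(\xi^j)$.

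The objective may depend on everything known before step 1, including a Thompson sample of the rewards.

**Theorem 3** (Meisami et al., 2018, Theorem 3). *Suppose that, for each $t\in\mathcal S$ and each history, the stage program satisfies Condition 1 with $N=N_t$. Let $\alpha,\beta,\lambda,\beta_t,\delta_t\in[0,1]$ be constants with*

$$B_{N_t}(\alpha\beta_t)\le\delta_t\quad\text{for all }t\in\mathcal S \tag{4}$$

*and*

$$\sum_{t\in\mathcal S}(\beta_t+\delta_t-\beta_t\delta_t)\le\beta\lambda. \tag{5}$$

*Then the decisions of Dynamic PCSG satisfy*

$$P_{MC}\Big(P_{\mu_{1:T}}\big(P_{\xi_t|\mu_t}(x_t\in C_t(\xi_t))\ge1-\alpha\ \ \forall t\in\mathcal S\big)\ge1-\beta\Big)\ge1-\lambda. \tag{6}$$

In (6), the innermost probability holds the past and $x_t$ fixed. The law $P_{\mu_{1:T}}$ may be any joint law with marginals $\mu_t\sim F_t$, and $P_{MC}$ is the law of the run. The observations may be a fixed sequence, or they may be random and react to earlier decisions.

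### 3.4 TWO REMARKS

Neither remark is used in the Appendix.

**The feasibility hypothesis.** We read "any instance" as covering all sample sizes, as in Campi and Garatti (2008). Nothing is lost if it is read as covering size $N$ only. For $N>d$, Helly's theorem then supplies feasibility for $N+1$ scenarios. For $N<d$, the hypothesis of Theorem 2 forces $\delta=1$, so its conclusion is trivial.

For $N=d$, the narrower reading makes the original theorem false. Take one stage with $d=N=1$, $h(x)=x$, $C(\xi)=[\xi,\xi+1]$, and $\xi$ uniform on $\{0,2\}$ for every $\mu$. The violation probability is always $1/2$. Thus (6) fails for $\alpha=1/4$ and $\beta=\lambda=31/32$, although (4) and (5) hold with $\beta_1=1/2$ and $\delta_1=7/8$.

**A shortcut when $\beta\lambda\le1/2$.** In this range even the grid can be omitted. Put $c_t=\beta_t+\delta_t-\beta_t\delta_t\le1/2$, so that $\beta_t\le 1-c_t=(1-\beta_t)(1-\delta_t)$. Markov's inequality and (4) give $1-\delta_t\le N_t\alpha\beta_t/d$. Lemma 1 below and the exchangeability of $N_t+1$ samples then give, conditionally on the history,

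$$EV(x_t)\le\frac d{N_t+1}\le\frac{\alpha\beta_t}{1-\delta_t}\le\alpha c_t.$$

Since $b\le V/\alpha$, this is the conclusion of Theorem 2 at stage $t$. The dimension count covers all parameter values at once.

## 4 CONCLUSION

For feasible convex stage programs with unique solutions, the sequential guarantee of Meisami et al. (2018) follows from a bound on a truncated mean. That bound uses two properties of the programs: at most $d$ constraints are support constraints, and removing one of them strictly improves the objective. Both hold with or without degeneracy, which is why one dimension count suffices.

## APPENDIX: PROOFS

### A.1 TWO LEMMAS

Helly's theorem states that a finite family of at least $d+1$ convex sets in $\mathbb R^d$ has a common point whenever every $d+1$ of them do.

**Lemma 1.** *Let $h$ be concave on a convex set $X\subset\mathbb R^d$, and let $C_1,\dots,C_m\subset X$ be convex sets with a common point. Suppose that, for each $i$, $h$ has a unique maximizer $x_i$ over $\bigcap_{j\ne i}C_j$. Put $J=\{i:x_i\notin C_i\}$. Then $|J|\le d$, and $h(x_j)<h(x_i)$ whenever $i\in J$ and $j\notin J$.*

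*Proof.* If $y$ lies in all $m$ sets and $i\in J$, then $y\ne x_i$, so uniqueness gives $h(y)<h(x_i)$. Taking $y=x_j$ proves the second claim.

Suppose that $|J|>d$. By the same inequality, the convex sets $C_i$, $i\in J$, and

$$D=\Big\{y\in X:\ y\in C_j\text{ for all }j\notin J,\ \ h(y)\ge\min_{i\in J}h(x_i)\Big\}$$

have no common point. They do have one if $D$ is omitted, by hypothesis, and if $C_i$ is omitted, namely $x_i$. As there are at least $d+2$ sets, this contradicts Helly's theorem. ∎

A *line* in direction $i$ of the grid $\{1,\dots,n\}^m$ is obtained by fixing every coordinate except the $i$th. Write $\ell_i(\omega)$ for the line in direction $i$ through the point $\omega$.

**Lemma 2.** *Suppose that each line $\ell$ has a real value $w(\ell)$ and marks $v(\ell)$ of its own points. Suppose also that, at every point $\omega$,*

*(a) at most $d$ lines mark $\omega$;*

*(b) each line through $\omega$ that does not mark it has a smaller value than each line that does.*

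*Then, for every integer $0\le k\le n$,*

$$\sum_\ell\min\big(k,v(\ell)\big)\le n^m\,E\min\big(d,\mathrm{Bin}(m,k/n)\big). \tag{7}$$

*Proof.* Consider the families $p=(p_\ell)$ of real univariate polynomials with $\deg p_\ell<\min(k,v(\ell))$, where $\deg0=-\infty$. They form a vector space whose dimension is the left side of (7).

Let $z_i=(1,i,\dots,i^{d-1})\in\mathbb R^d$. Any $d$ or fewer of these Vandermonde vectors are linearly independent. Map $p$ linearly to the following $\mathbb R^d$-valued function on the grid:

$$(\Phi p)(\omega)=\sum_{i=1}^m p_{\ell_i(\omega)}(\omega_i)\,z_i. \tag{8}$$

*The map is injective.* Given $p\ne0$, choose a line $\ell$ of least value among those with $p_\ell\ne0$, and let $i$ be its direction. Since $\deg p_\ell<v(\ell)$, this line marks a point $\omega$ with $p_\ell(\omega_i)\ne0$. By (b) and the choice of $\ell$, the lines through $\omega$ that do not mark it carry the zero polynomial. By (a), the sum (8) therefore has between $1$ and $d$ nonzero terms. Hence it is nonzero.

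*The image is small.* By interpolation, every function on the grid has a unique expansion in the monomials $\omega_1^{a_1}\cdots\omega_m^{a_m}$ with $a\in\{0,\dots,n-1\}^m$. The $i$th term of (8) is a polynomial of degree less than $k$ in $\omega_i$, with coefficients depending only on the other coordinates. So it involves only monomials with $a_i<k$. The coefficient of $\Phi p$ indexed by $a$ thus lies in the span of $\{z_i:a_i<k\}$, and the image has dimension at most

$$\sum_a\min\big(d,\#\{i:a_i<k\}\big).$$

For uniformly random $a$, the count $\#\{i:a_i<k\}$ has law $\mathrm{Bin}(m,k/n)$. This sum is therefore the right side of (7). ∎

### A.2 PROOF OF THEOREM 1

Put $m=N+1$, fix $n\ge1$, and let $k=\lceil\alpha n\rceil$. Draw independent scenarios $\xi^{i,s}\sim Q$ for $1\le i\le m$ and $1\le s\le n$. A grid point $\omega$ selects the scenarios $\xi^{1,\omega_1},\dots,\xi^{m,\omega_m}$, and a line $\ell$ in direction $i$ fixes all of them but the $i$th.

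Let $x_\ell$ solve (2) for these $N$ fixed scenarios. Set $w(\ell)=h(x_\ell)$, and let $\ell$ mark $\omega\in\ell$ when $x_\ell\notin C(\xi^{i,\omega_i})$. Lemma 1, applied at each $\omega$, gives (a) and (b). Hence (7) holds.

Each $x_\ell$ has the law of $x^*$. Given $x_\ell$, the count $v(\ell)$ has law $\mathrm{Bin}(n,V(x_\ell))$, so the variance formula gives $E|v(\ell)/n-V(x_\ell)|\le n^{-1/2}$. There are $mn^{m-1}$ lines. Taking expectations in (7) and dividing by $mn^m$, we obtain

$$E\min\big(\alpha,V(x^*)\big)-n^{-1/2}\le g(k/n),\qquad\text{where } g(u)=\frac1m E\min\big(d,\mathrm{Bin}(m,u)\big).$$

Since $g$ is a polynomial, letting $n\to\infty$ gives $E\min(\alpha,V(x^*))\le g(\alpha)$.

To compute $g$, give each of the $m$ Bernoulli trials its own success probability. The expectation of $\min(d,\text{number of successes})$ is affine in each of these probabilities. Its slope is the probability that the other $N$ trials have at most $d-1$ successes. The chain rule gives $g'=B_N$, and $g(0)=0$. This proves (3). ∎

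### A.3 PROOF OF THEOREM 2

If $\alpha=0$, then $\delta\ge B_N(0)=1$ and the claim is trivial. Let $\alpha>0$. The scenarios are independent with law $Q=\int (G|\mu)\,F(d\mu)$, for which

$$V(x)=\int P_{\xi|\mu}(x\notin C(\xi))\,F(d\mu).$$

Markov's inequality gives $b(x)\le\min(1,V(x)/\alpha)$. We have $B_N\le1$ on $[0,\alpha\beta]$ and $B_N\le\delta$ on $[\alpha\beta,\alpha]$. Theorem 1 therefore yields

$$E\,b(x^*)\le\frac1\alpha\int_0^\alpha B_N(u)\,du\le\beta+(1-\beta)\delta.\qquad∎$$

### A.4 PROOF OF THEOREM 3

For $t\in\mathcal S$, let $b_t$ be the $F_t$-probability that $x_t$ fails its chance constraint. Condition on everything known before the stage-$t$ scenarios are drawn. Theorem 2 applies by (4), and averaging over the history gives $Eb_t\le\beta_t+\delta_t-\beta_t\delta_t$.

Let $R$ be the $P_{\mu_{1:T}}$-probability that some stage in $\mathcal S$ fails its chance constraint. The union bound gives $R\le\sum_{t\in\mathcal S}b_t$, so $ER\le\beta\lambda$ by (5). If $\beta>0$, Markov's inequality gives $P_{MC}(R>\beta)\le\lambda$. If $\beta=0$, then $R=0$ almost surely. In both cases (6) follows. ∎
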